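\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\Ln}{Ln}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\score}{score}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Cc}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\Q}{\mathcal Q}
\newcommand{\W}{\mathcal W}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\fs}{f^\star}

\title{Agnostic Boosting Beyond the Inverse-Square\\ Dependence on the Advantage}
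\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agnostic weak learner uses $m_0$ examples to find, in a base class of dimension $d$, a hypothesis whose correlation is at least $\gamma$ times the optimum minus $\eps_0$. Da Cunha, H{\o}gsgaard, Paudice and Sun showed that it can be boosted whenever $\theta=\gamma-\eps_0>0$. Up to logarithmic factors, their rate is that of a class of dimension $d/\theta^2$. We improve this rate by polynomial factors. For weak learners that succeed with probability $2/3$, we replace $d/\theta^2$ by
\[
\min\Big\{\frac d{\theta^2},\ \frac k{\theta^2},\ \frac{\sqrt{k\min\{d,m_0\}}}{\theta}\Big\},\qquad k=\max\Big\{1,\frac{m_0\eps_0^2}{\gamma^2}\Big\},
\]
with no logarithmic factor. For the usual sample size $m_0=O(d/\eps_0^2)$ this is $O(d/(\gamma\theta))$. The booster is black-box and does not know $\gamma$ or $\eps_0$. We also construct weak learners showing that the new rate is optimal up to a universal constant once $d$ and $m_0$ exceed explicit thresholds.
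\end{abstract}

\section{Introduction}

In PAC learning, an algorithm receives independent examples labeled by an unknown member of a class $\F\subseteq\{\pm1\}^\X$ and must predict the labels of new points. A strong learner reaches any prescribed accuracy, whereas a weak learner only has to beat a coin flip. Boosting turns the second kind of learner into the first \cite{Sch,FS}.

In the \emph{agnostic} model, the examples come from an arbitrary distribution $\D$ on $\X\times\{\pm1\}$. Write
\[
\err_\D(h)=\Pp_{(x,y)\sim\D}[h(x)\ne y],\qquad \corr_\D(h)=\E_{(x,y)\sim\D}[y\,h(x)],
\]
so that $\corr_\D=1-2\err_\D$ on binary classifiers. A strong learner must now approach the error $L=\err_\D(\fs)$ of a best classifier $\fs\in\F$. We use the notion of weak learner studied by da Cunha, H{\o}gsgaard, Paudice and Sun \cite{CHPS}.

\begin{definition}[Agnostic Weak Learner]
Let $\gamma,\eps_0,\delta_0\in[0,1]$, $m_0\in\mathbb N$, $\F\subseteq\{\pm1\}^\X$ and $\Hc\subseteq[-1,1]^\X$. A map $\W$ from finite sequences of examples to $\Hc$ is a $(\gamma,\eps_0,\delta_0,m_0,\F,\Hc)$ \emph{agnostic weak learner} if every distribution $\Q$ on $\X\times\{\pm1\}$ satisfies
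\[
\Pp_{S\sim\Q^{m_0}}\Big[\corr_\Q(\W(S))\ge\gamma\sup_{f\in\F}\corr_\Q(f)-\eps_0\Big]\ge1-\delta_0 .
\]
\end{definition}

We call $\theta=\gamma-\eps_0$ the \emph{advantage}. The main theorem of \cite{CHPS} states that, if $\theta>0$ and $\delta_0<1$, then from $m$ examples one can reach error $L+O(\sqrt{L\beta_0}+\beta_0)$ with probability $1-\delta$, where
\begin{equation}\label{eq:old}
\beta_0=\frac{d}{\theta^2m}\Ln^{3/2}\Big(\frac{\theta^2m}{d}\Big)+\frac1m\ln\frac{\ln m}{\delta}.
\end{equation}
Here $\Ln(x)=\ln\max\{x,e\}$, and $d$ is the fat-shattering dimension of $\Hc$ at a level proportional to $\theta$.

We show that $d/\theta^2$ is in general polynomially larger than necessary. The right quantity also involves the number of examples that the weak learner sees. Define
\begin{equation}\label{eq:Gamma}
\Gamma=\min\Big\{\frac d{\theta^2},\ \frac k{\theta^2},\ \frac{\sqrt{k\min\{d,m_0\}}}{\theta}\Big\},\qquad k=\max\Big\{1,\frac{m_0\eps_0^2}{\gamma^2}\Big\}.
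\end{equation}
Our first result is that no method can do better than learning a class of dimension $\Gamma$.

\begin{theorem}\label{thm:lower}
There is a universal $c_0>0$, and for each $\delta_0\in(0,1)$ a number $C_0$, such that the following holds. Let $0<\eps_0<\gamma\le1$, and let $d\ge C_0\ln(e/\theta)$ and $m_0\ge C_0/\min\{\theta,\eps_0\}^2$ be integers. Then there is a $(\gamma,\eps_0,\delta_0,m_0,\F,\Hc)$ agnostic weak learner with $\Hc$ binary,
\[
\VC(\Hc)\le d\qquad\text{and}\qquad\VC(\F)\ge c_0\Gamma .
\]
Moreover, for every $L\in(0,1/2)$, every $m\ge5\Gamma/(L(1-2L)^2)$ and every learning algorithm $\mathcal A$, there is a distribution $\D$ with $\err_\D(\fs)=L$ and
\[
\E_{S\sim\D^m}[\err_\D(\mathcal A(S))]\ge L+c_0\sqrt{L\Gamma/m}.
\]
\end{theorem}

Our main result attains this rate. To include weak learners that usually fail, put
\[
\Gamma^+=\min\Big\{\frac d{\theta^2},\ \Gamma+\frac{\ell_0}{\theta^2}\Big\},\qquad
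\ell_0=\begin{cases}0&\text{if }\delta_0\le1/3,\\ \ln\frac4{1-\delta_0}&\text{otherwise.}\end{cases}
\]
Thus $\Gamma^+=\Gamma$ when $\delta_0\le1/3$. For larger $\delta_0$ we still have $\Gamma^+\le2\Gamma$ throughout the range of Theorem~\ref{thm:lower}; see \eqref{eq:range}.

\begin{theorem}\label{thm:main}
There are universal constants $C,c>0$ and an algorithm with the following property. Let $\W$ be a $(\gamma,\eps_0,\delta_0,m_0,\F,\Hc)$ agnostic weak learner with $\gamma>\eps_0$ and $\delta_0<1$, and let $d\in[1,\infty]$ satisfy $d\ge\fat_{c\theta}(\Hc)$. For all $\D$, $m$ and $\delta\in(0,1)$, on input $(S,\W,\delta,\delta_0,m_0)$ with $S\sim\D^m$, the algorithm returns $v\colon\X\to\{\pm1\}$ such that, with probability at least $1-\delta$,
\[
\err_\D(v)\le L+C\sqrt{L\beta}+C\beta,\qquad\beta=\frac{\Gamma^++\ln(1/\delta)}{m}.
\]
\end{theorem}

Since $\Gamma^+\le d/\theta^2$, the theorem always removes both the $\Ln^{3/2}$ factor and the $\ln\ln m$ term from \eqref{eq:old}. The larger gains come from the other entries of \eqref{eq:Gamma}. We illustrate them for $\delta_0\le1/3$.
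\begin{itemize}
\item The customary sample size of a weak learner is $m_0=O(d/\eps_0^2)$, which is what empirical risk minimization over a binary $\Hc$ needs for accuracy $\eps_0$. Then $\Gamma=O(d/(\gamma\theta))$, and the sample complexity drops by a factor of order $\gamma/\theta$.
\item If $\eps_0\ge\gamma/2$, then $\Gamma$ has order $m_0/\theta$ for $m_0\le d$, and order $\sqrt{dm_0}/\theta$ for $d\le m_0\le d/\theta^2$. It reaches $d/\theta^2$ only when the weak learner itself uses that many examples.
\item If $d=\infty$, then \eqref{eq:old} is vacuous, while $\Gamma\le m_0/\theta$.
\end{itemize}

Like the algorithm of \cite{CHPS}, ours knows none of $\gamma,\eps_0,\F,\Hc$, and it is not computationally efficient. Unlike theirs, it also calls $\W$ at prediction time. Evaluating $v(x)$ takes at most $(2m+2)^{m_0}$ calls, on sequences formed from $x$ and the training points. The polynomial gain in the leading term does not depend on these extra calls, as the next theorem shows.

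\begin{theorem}\label{thm:vote}
In the setting of Theorem~\ref{thm:main} with $d<\infty$, there is an algorithm with the same input that calls $\W$ only on relabeled training points and returns $v\in\conv(\Hc)$ such that, with probability at least $1-\delta$,
\[
\err_\D(\sign v)\le L+C\sqrt{L\,\frac{\Gamma^+\Ln(m/\Gamma^+)+\ln(1/\delta)}m}
+\frac Cm\Big(\frac d{\theta^2}\Ln^{3/2}\Big(\frac{\theta^2m}d\Big)+\ln\frac1\delta\Big).
\]
\end{theorem}

\subsection{Related Works}

The closest work is \cite{CHPS}, and its lower bound needs a comment. The version proved in its appendix concerns $m_0$ of order $d/\eps_0^2$ and has dimension $d/(\gamma^2\log(2/\gamma^2))$. This is consistent with our results. The version printed as its Theorem~1.2 has $(\gamma-\eps_0)^2$ in place of $\gamma^2$, and that version cannot hold as $\eps_0\to\gamma$. For $\gamma=1/2$, $\delta_0=1/3$ and $m=\lceil d/\theta^2\rceil$ it would force a constant excess error, whereas Theorem~\ref{thm:main} with $\delta=\theta$ gives $O(\sqrt\theta)$.

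Da Cunha, H{\o}gsgaard and Paudice \cite{CHP} reduce the number of calls to $O(m^{m_0+3})$. Their rate is again governed by $d/\theta^2$, up to logarithmic factors. Agnostic boosting itself goes back to \cite{BLM}. The efficient boosters of \cite{KK,GS} leave an additive term of order $\eps_0/\gamma$, so their guarantees do not tend to $L$ for a fixed weak learner.

Two of the bounds contained in \eqref{eq:Gamma} have realizable precedents. Larsen and Ritzert \cite{LR} showed that $d/\theta^2$ is the right dimension when $m_0$ is unrestricted. Da Cunha, Larsen and Zou \cite{CLZ}, sharpening \cite{AGHM}, proved that a base class of VC dimension $d$ can weakly fit all labelings of at most $O(d/\theta^2)$ points, and that this is tight. Separately, weak learnability from $m_0$ examples implies $\VC(\F)=O(m_0/\theta)$; see Blanc, Hayderi, Koch and Tan \cite[Fact~2.1]{BHKT}. A learner that \emph{knows} $\F$ can combine these bounds with the optimal agnostic learner of Mathiasen, Qian and Zhivotovskiy \cite{MQZ}. It then obtains a rate without logarithms, with dimension $\min\{d/\theta^2,m_0/\theta\}$. Theorem~\ref{thm:main} improves on this combination too. For example, if $m_0=d/\eps_0^2$ and $\theta=\gamma^2$ is small, both known bounds have order $d\theta^{-2}$, while $\Gamma=d\theta^{-3/2}$. To our knowledge, the joint dependence on $d$ and $m_0$, the role of $\eps_0/\gamma$, and the matching construction are new.

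We use several existing ideas. Extracting from a learner a labeling that its class cannot realize is the basis of the effective VC dimension \cite{Ste,DKRS}, and is related to the consistency oracles of \cite{HW}. Our second step is the learner of \cite{MQZ}, which builds on Long's orientation of the cube \cite{Long} and on the suffix averaging of \cite{ACSZ}. We only check that it works for the classes that arise here. Theorem~\ref{thm:vote} prunes the relabeling scheme of \cite{CHPS}, which in turn follows \cite{HKLM}. The lower bound uses rejection sampling from a shared list \cite{HJMR}, Newman's reduction of the number of seeds \cite{New}, and von Neumann's extraction of fair bits \cite{vN}.

\section{Additional Notations}

As in \cite{CHPS}, the domain $\X$ is countable and the best error in $\F$ is assumed to be attained. Our upper bounds in fact hold for any fixed $\fs\in\F$. Ties are broken by fixed rules. We set $\sign(0)=1$, and write $\sgn$ for the sign function with $\sgn(0)=0$. The symbol $\err_S$ denotes empirical error, $\conv$ denotes convex hull, and $[n]=\{1,\dots,n\}$. The letter $C$ stands for a universal constant that may change from line to line.

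The dimension $\fat_\alpha(\Hc)$ is the supremum of the sizes of finite sets $A\subseteq\X$ that admit levels $(r_x)_{x\in A}$ with the following property: for every $b\in\{\pm1\}^A$, some $h\in\Hc$ has $b_x(h(x)-r_x)\ge\alpha$ for all $x\in A$. For binary $\Hc$ and $0<\alpha\le1$ it equals $\VC(\Hc)$.

\section{Our argument}

This section describes the algorithm and derives Theorem~\ref{thm:main} from three lemmas. The lemmas and the other two theorems are proved in the appendices.

We first explain informally where $\Gamma$ comes from. Give the weak learner uniformly random points from an $n$-element set, with labels that have correlation $\eta$ with a hidden labeling $b$. If $b$ belongs to $\F$ and $\eta=\min\{1,2\eps_0/\gamma\}$, the output must have correlation at least $\theta/2$ with $b$. Now let $b$ be random. The sample carries about $\eta^2m_0\approx k$ units of information on $b$, so the posterior mean of $b$ has Euclidean norm about $\sqrt k$. Its signs are random, so its inner product with any member of a class of dimension $d$ is about $\sqrt{dk}$ at most. Hence $\F$ can contain all labelings only if $\theta n\lesssim\sqrt{dk}$.

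For Theorem~\ref{thm:lower} we reverse this reasoning. The weak learner tilts a random sign vector slightly towards the observed labels, and more strongly on the heavy points. The tilts have total squared size $O(d)$, which allows a fixed set of $2^d$ vectors to simulate them.

The booster has three steps. It first uses $\W$ to rule out one labeling of each $n$-element set. It then learns the labelings that remain. Finally, it chooses $n$ and the noise level by validation.

\subsection{Forbidden labelings}

Let $\eta_0=1$, and let $\eta_j=\min\{1,2^j/\sqrt{m_0}\}$ for $j\ge1$. For a finite nonempty $A\subseteq\X$ and $b\in\{\pm1\}^A$, let $\Q_{b,j}$ be the distribution under which $x$ is uniform on $A$ and $\E[y\mid x]=\eta_jb_x$. Define
\[
R(b,S)=\frac1{|A|}\sum_{x\in A}b_x\,\W(S)(x),\qquad
\score_j(b)=\max\Big\{t:\Pp_{S\sim\Q_{b,j}^{m_0}}[R(b,S)\ge t]\ge1-\delta_0\Big\}.
\]
The \emph{forbidden labeling} $\phi_j(A)$ is the $b\in\{\pm1\}^A$ of least score. It depends only on $A$, $j$ and the weak learner, and it is computed exactly by running $\W$ on every sequence in $(A\times\{\pm1\})^{m_0}$. The following lemma is the core of the upper bound.

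\begin{lemma}\label{lem:forbid}
There is a universal $C_2$ such that, for $n=\lceil C_2\Gamma^+\rceil$, some $j\in\{0,\dots,n\}$ satisfies $f|_A\ne\phi_j(A)$ for every $f\in\F$ and every $A\subseteq\X$ of size $n$.
\end{lemma}

We call the pair $(n,j)$ given by this lemma \emph{good}.

\subsection{Learning the remaining labelings}

Fix any pair $(n,j)$. For $\mathbf x=(x_1,\dots,x_t)$, let $\Cc_{n,j}(\mathbf x)$ be the set of vectors $(b(x_1),\dots,b(x_t))$, where $b$ ranges over the labelings of $\{x_1,\dots,x_t\}$ with $b|_A\ne\phi_j(A)$ for all $n$-element subsets $A$ of this set. By construction, $\VC(\Cc_{n,j}(\mathbf x))<n$. If $(n,j)$ is good, the class contains $(\fs(x_i))_{i\le t}$.

We use the following result.

\begin{theorem}[{\cite[Theorem~2]{MQZ}}]\label{thm:orient}
Let $\emptyset\ne\Cc\subseteq\{\pm1\}^t$ have VC dimension at most $n$, where $n\ge1$. The edges of the cube $\{\pm1\}^t$ can be oriented so that each vertex at Hamming distance $s$ from $\Cc$ has out-degree at most $s+120\sqrt{ns}+7202n$.
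\end{theorem}

For each $\mathbf x$, fix such an orientation for $\Cc_{n,j}(\mathbf x)$, or an arbitrary one if the class is empty. Given labeled examples $z_1,\dots,z_{t-1}$ and a point $x$, arrange the $t$ points in a uniformly random order $\mathbf x$. The two possible labels of $x$ determine an edge of the cube, and we read the label of $x$ at the head of that edge. Let $p(z_1,\dots,z_{t-1};x)\in[-1,1]$ be the expectation of this label over the order.

Let $N=\lfloor m/4\rfloor$, and take disjoint parts $S_1=(z_1,\dots,z_{2N})$, $S_2$ and $S_3$ of $S$, with $|S_2|=|S_3|=N$. Set
\[
\bar p(x)=\frac1N\sum_{t=N+1}^{2N}p(z_1,\dots,z_{t-1};x).
\]
Run the learner of \cite[Theorem~1]{MQZ} for the class of thresholds on the examples $(\bar p(x),y)$, for $(x,y)\in S_2$. Let $v_{n,j}$ be its output composed with $\bar p$.

\begin{lemma}\label{lem:learn}
If $(n,j)$ is good, then with probability at least $1-2\delta/3$ over $S_1$ and $S_2$,
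\[
\sqrt{\err_\D(v_{n,j})}\le\sqrt L+C\sqrt{(n+\ln(1/\delta))/N}.
\]
\end{lemma}

\subsection{Selecting the final classifier}

The good pair is unknown. We find a pair that does almost as well by standard weighted validation.

\begin{lemma}\label{lem:select}
Let $(v_i)$ be finitely many binary classifiers, independent of $S_3$, with weights $w_i$ such that $\sum_ie^{-w_i}\le1$. Put $\beta_i=(w_i+\ln(6/\delta))/N$, and let $v$ minimize $\sqrt{\err_{S_3}(v_i)}+\sqrt{2\beta_i}$. With probability at least $1-\delta/3$, every $i$ satisfies
\[
\sqrt{\err_\D(v)}\le\sqrt{\err_\D(v_i)}+\sqrt{8\beta_i}.
\]
\end{lemma}

\begin{algo}[Agnostic boosting by forbidden labelings]\label{alg}
The input is $(S,\W,\delta,\delta_0,m_0)$.
\begin{enumerate}
\item Split $S$ into $S_1$, $S_2$ and $S_3$.
\item For each $n\in[m]$ and $j\in\{0,\dots,n\}$, build $v_{n,j}$ from $S_1$ and $S_2$, and give it weight $2n$.
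\item Return the classifier selected on $S_3$ by Lemma~\ref{lem:select}.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(n,j)$ be good. Note that $\Gamma^+\ge1$. If $m<\max\{4,n\}$, the claim is trivial for large $C$. Otherwise $v_{n,j}$ is one of the candidates of Algorithm~\ref{alg}. The weights are admissible because $\sum_{n\ge1}(n+1)e^{-2n}<1$. Lemmas~\ref{lem:learn} and~\ref{lem:select} give $\sqrt{\err_\D(v)}\le\sqrt L+C\sqrt\beta$ with probability at least $1-\delta$. Squaring proves the theorem.
\end{proof}

\section{Conclusion and Future Work}

The statistical cost of agnostic boosting is that of learning a class of dimension $\Gamma$, which can be polynomially smaller than $d/\theta^2$. Our bounds match up to a universal constant when $d\gtrsim\ln(e/\theta)$ and $m_0\gtrsim1/\min\{\theta,\eps_0\}^2$. We do not claim that the upper bound is tight for smaller $d$ or $m_0$. We also leave open whether the logarithm in the leading term of Theorem~\ref{thm:vote} is needed when $\W$ is called only on training points.

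\begin{thebibliography}{99}\small
\bibitem{ACSZ} I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS, 2023.
\bibitem{AGHM} N. Alon, A. Gonen, E. Hazan, S. Moran. Boosting simple learners. STOC, 2021.
\bibitem{BLM} S. Ben-David, P. Long, Y. Mansour. Agnostic boosting. COLT, 2001.
\bibitem{BHKT} G. Blanc, A. Hayderi, C. Koch, L.-Y. Tan. The sample complexity of smooth boosting and the tightness of the hardcore theorem. FOCS, 2024. arXiv:2409.11597.
\bibitem{CHP} A. da Cunha, M. M. H{\o}gsgaard, A. Paudice. Sample-near-optimal agnostic boosting with improved running time. ALT, 2026. arXiv:2601.11265.
\bibitem{CHPS} A. da Cunha, M. M. H{\o}gsgaard, A. Paudice, Y. Sun. Revisiting agnostic boosting. arXiv, 2025.
\bibitem{CLZ} A. da Cunha, K. G. Larsen, L.-Y. Zou. Boosting and the expressive power of simple weak learners via the $\gamma$-VC dimension. arXiv:2610.10383, 2026.
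\bibitem{DKRS} V. Delle Rose, A. Kozachinskiy, C. Rojas, T. Steifer. Find a witness or shatter: the landscape of computable PAC learning. COLT, 2023.
\bibitem{DGL} L. Devroye, L. Gy\"orfi, G. Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
\bibitem{FS} Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J. Comput. Syst. Sci.}, 1997.
\bibitem{GS} U. Ghai, K. Singh. Sample-efficient agnostic boosting. NeurIPS, 2024.
\bibitem{HJMR} P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. \emph{IEEE Trans. Inf. Theory}, 2010.
\bibitem{HW} D. Helmbold, M. Warmuth. On weak learning. \emph{J. Comput. Syst. Sci.}, 1995.
\bibitem{HKLM} M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. \emph{TheoretiCS}, 2024.
\bibitem{KK} A. Kalai, V. Kanade. Potential-based agnostic boosting. NIPS, 2009.
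\bibitem{LR} K. G. Larsen, M. Ritzert. Optimal weak to strong learning. NeurIPS, 2022.
\bibitem{Long} P. Long. The complexity of learning according to two models of a drifting environment. \emph{Machine Learning}, 1999.
\bibitem{MQZ} M. E. Mathiasen, J. Qian, N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.
\bibitem{MV} S. Mendelson, R. Vershynin. Entropy and the combinatorial dimension. \emph{Invent. Math.}, 2003.
\bibitem{vN} J. von Neumann. Various techniques used in connection with random digits. \emph{NBS Appl. Math. Series}, 1951.
\bibitem{New} I. Newman. Private vs.\ common random bits in communication complexity. \emph{Inf. Process. Lett.}, 1991.
\bibitem{Sch} R. Schapire. The strength of weak learnability. \emph{Machine Learning}, 1990.
\bibitem{Ste} T. Sterkenburg. On characterizations of learnability with computable learners. COLT, 2022.
\end{thebibliography}

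\appendix

\section{Forbidden labelings}

In this section we prove Lemma~\ref{lem:forbid}. We need a weighted form of the usual bound on Rademacher averages. Below, $\sigma$ is a vector of independent uniform signs.

\begin{lemma}\label{lem:rad}
There are universal $c,C_1>0$ such that the following holds if $\max\{1,\fat_{c\theta}(\Hc)\}\le d<\infty$. For every $A\subseteq\X$ of size $n$ and every $\mu\in[-1,1]^A$,
\[
\E_\sigma\sup_{h\in\Hc}\Big|\sum_{x\in A}\sigma_x\mu_xh(x)\Big|\le\frac{\theta n}{200}+C_1\sqrt d\,\|\mu\|_2 .
\]
\end{lemma}

\begin{proof}
We use two known facts. First, by \cite[Theorem~1]{MV}, there are universal $K,c'>0$ such that, for every probability measure $\nu$ and $t\in(0,1)$, the class $\Hc$ has a $t$-cover in $L_2(\nu)$ of size at most $(2/t)^{K\fat_{c't}(\Hc)}$. Second, let $T\subseteq\mathbb R^n$ lie in the centered Euclidean ball of radius $r$, and let $\mathcal N(T,\cdot)$ be its Euclidean covering number. Dudley's bound states that, for $\alpha\in(0,1/2]$,
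\[
\E_\sigma\sup_{z\in T}\langle\sigma,z\rangle\le4\alpha r\sqrt n+12r\int_\alpha^1\sqrt{\ln\mathcal N(T,tr)}\,dt .
\]
Assume $\mu\ne0$. Take $T=\{\pm(\mu_xh(x))_{x\in A}:h\in\Hc\}$, $r=\|\mu\|_2\le\sqrt n$, $\alpha=\theta/800$ and $c\le c'/800$. The first fact, with $\nu(x)=\mu_x^2/r^2$, gives $\ln\mathcal N(T,tr)\le\ln2+Kd\ln(2/t)$ for $t\ge\alpha$. The integral is therefore $O(\sqrt d)$, and $4\alpha r\sqrt n\le\theta n/200$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:forbid}]
Fix $A$ of size $n$. For $f\in\F$ and $b=f|_A$, we have $\corr_{\Q_{b,j}}(f)=\eta_j$ and $\corr_{\Q_{b,j}}(\W(S))=\eta_jR(b,S)$. The weak learning guarantee thus gives $\score_j(f|_A)\ge\gamma-\eps_0/\eta_j$. In particular,
\[
\eta_j\ge\min\{1,2\eps_0/\gamma\}\quad\Longrightarrow\quad\score_j(f|_A)\ge\min\{\theta,\gamma/2\}\ge\theta/2 .
\]
It suffices to find such a $j\le n$, not depending on $A$, and a labeling $b$ with $\score_j(b)<\theta/2$. Throughout, $C_2$ is a sufficiently large universal constant.

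Suppose first that $\Gamma^+=d/\theta^2$, and take $j=0$. By Lemma~\ref{lem:rad} with $\mu\equiv1$, some $b$ has
\[
\sup_{h\in\Hc}\sum_xb_xh(x)\le\theta n/200+C_1\sqrt{dn}<\theta n/2 .
\]
Its score is below $\theta/2$.

From now on, suppose that $\Gamma^+=\Gamma+\ell_0/\theta^2<d/\theta^2$. Then $\Gamma$ is one of $k/\theta^2$, $\sqrt{km_0}/\theta$ and $\sqrt{kd}/\theta$, so $\theta n\ge C_2\sqrt k$. Let $j$ be the least integer with $2^j\ge2\sqrt k$, and write $\eta=\eta_j$. Then
\[
1\le j<4\sqrt k\le n,\qquad\eta\ge\min\{1,2\eps_0/\gamma\},\qquad\eta^2m_0\le16k .
\]
Draw $b$ uniformly from $\{\pm1\}^A$, and then draw $S\sim\Q_{b,j}^{m_0}$. We will prove that
\begin{equation}\label{eq:goal}
\Pp[R(b,S)\ge\theta/2]<1-\delta_0 .
\end{equation}
The same inequality then holds for some fixed $b$, whose score is therefore below $\theta/2$.

\emph{The posterior mean.} The unlabeled points of $S$ are independent of $b$. We condition on them for the rest of the proof. Let $N_x$ be the number of occurrences of $x$, and let $Y_x$ be the sequence of its labels. The pairs $(b_x,Y_x)$ are independent across $x$. Hence the variables $\mu_x=\E[b_x\mid S]=\E[b_x\mid Y_x]$ are independent and symmetric, and they vanish when $N_x=0$. Also, the $b_x$ remain independent given $S$.

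Pinsker's inequality gives $\E\mu_x^2\le2I(b_x;Y_x)$, where $I$ is mutual information in nats. A single label has mutual information with $b_x$ equal to the relative entropy of a sign of mean $\eta$ from a uniform sign, which is at most $\eta^2$. The labels are independent given $b_x$, so $I(b_x;Y_x)\le N_x\eta^2$. Summing over $x$ gives
\[
\E\|\mu\|_2^2\le2\eta^2m_0\le32k .
\]
Since $\W(S)\in\Hc$, we have $nR(b,S)\le U+Z$, where
\[
U=\sup_{h\in\Hc}\Big|\sum_x\mu_xh(x)\Big|,\qquad Z=\sum_x(b_x-\mu_x)\W(S)(x).
\]

\emph{The mean of $U$.} The vector $\mu$ has at most $\min\{n,m_0\}$ nonzero entries. Therefore
\[
\E U\le\E\|\mu\|_1\le\sqrt{32k\min\{n,m_0\}} .
\]
This is at most $\theta n/100$ if $\Gamma=k/\theta^2$ or $\Gamma=\sqrt{km_0}/\theta$. In the remaining case $\Gamma=\sqrt{kd}/\theta$, note that $\mu$ has the same law as $(\sigma_x\mu_x)_x$. Lemma~\ref{lem:rad} then gives
\[
\E U\le\theta n/200+C_1\sqrt{32dk}\le\theta n/100 .
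\]

\emph{The case $\delta_0\le1/3$.} By Markov's inequality, $\Pp[U\ge\theta n/4]\le0.04$. Given $S$, the variable $Z$ is a sum of independent centered terms, each at most $2$ in absolute value. Let $s^2$ be its conditional variance. If $s\ge20$, the Berry--Esseen inequality, whose constant is below $1$, gives $\Pp[Z>0\mid S]\le1/2+2/s\le0.6$. If $s<20$, Chebyshev's inequality and $\theta n\ge C_2$ give $\Pp[Z\ge\theta n/4\mid S]\le6400/C_2^2\le0.6$. The left side of \eqref{eq:goal} is thus at most $0.64<2/3$.

\emph{The case $\delta_0>1/3$.} Now $\theta^2n\ge C_2\ell_0$. Changing one $\mu_x$ changes $U$ by at most $2$, so McDiarmid's inequality gives
\[
\Pp[U\ge\theta n/4]\le\Pp[U-\E U\ge\theta n/5]\le e^{-\theta^2n/50}.
\]
Hoeffding's inequality, applied given $S$, yields $\Pp[Z\ge\theta n/4]\le e^{-\theta^2n/32}$. Both bounds are at most $e^{-\ell_0}=(1-\delta_0)/4$, which proves \eqref{eq:goal}.
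\end{proof}

\section{Agnostic boosting proof}

In this section we prove Lemmas~\ref{lem:learn} and~\ref{lem:select}, and then Theorem~\ref{thm:vote}. The classes $\Cc_{n,j}(\mathbf x)$ need not be the restrictions of a single class on $\X$, so Lemma~\ref{lem:learn} is not literally a case of \cite[Theorem~1]{MQZ}. We therefore repeat the martingale argument of \cite{ACSZ,MQZ}.

\begin{lemma}\label{lem:mart}
Let $a_1,\dots,a_T\in[0,1]$ be adapted to a filtration, and let $r_t$ be the conditional mean of $a_t$ given the past. For $\xi\in(0,1]$ and $u>0$, each of the inequalities
\[
\sum_ta_t\le(1+\xi)\sum_tr_t+\frac u\xi,\qquad\sum_tr_t\le(1+\xi)\sum_ta_t+\frac{2u}\xi
\]
holds with probability at least $1-e^{-u}$.
\end{lemma}

\begin{proof}
By convexity, the conditional mean of $e^{sa_t}$ is at most $\exp((e^s-1)r_t)$ for every real $s$. By Markov's inequality, $s\sum a_t\le(e^s-1)\sum r_t+u$ with probability at least $1-e^{-u}$. Take $s=\pm\xi$, and use $e^\xi-1\le\xi+\xi^2$ and $1-e^{-\xi}\ge\xi/(1+\xi)$.
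\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:learn}]
Write $z_i=(x_i,y_i)$, and let $I_i$ be the indicator of $\fs(x_i)\ne y_i$. Put $u=\ln(9/\delta)$ and $\xi=\min\{1,\sqrt{(n+u)/(NL)}\}$, with $\xi=1$ if $L=0$.

For a fixed order of the first $t$ examples, the prediction at a hidden coordinate is wrong exactly when the corresponding edge leaves the true label vector. Since $(n,j)$ is good, that vector is within distance $\sum_{i\le t}I_i$ of the class. Apply Theorem~\ref{thm:orient}, use $120\sqrt{ns}\le\xi s+3600n/\xi$, and average over the orders. This gives
\begin{equation}\label{eq:loo}
\sum_{i\le t}\tfrac12\big|p((z_l)_{l\le t,\,l\ne i};x_i)-y_i\big|\le(1+\xi)\sum_{i\le t}I_i+\frac{Cn}\xi .
\end{equation}

For $N<t\le2N$, let $a_t=\frac12|p(z_1,\dots,z_{t-1};x_t)-y_t|$ and $r_t=\E[a_t\mid z_1,\dots,z_{t-1}]$. Let $\bar L=\frac12\E_{(x,y)\sim\D}|\bar p(x)-y|$. The loss is affine in a prediction from $[-1,1]$, so $N\bar L=\sum_tr_t$.

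Let $\mathcal G_t$ be the $\sigma$-algebra generated by the multiset of the first $t$ examples together with $z_{t+1},\dots,z_{2N}$. These $\sigma$-algebras increase as $t$ decreases. Since $p$ is symmetric in its labeled examples, $a_t$ is $\mathcal G_{t-1}$-measurable. Moreover, $r'_t=\E[a_t\mid\mathcal G_t]$ equals the left side of \eqref{eq:loo} divided by $t$. As $\sum_{t=N+1}^{2N}1/t\le1$, we obtain
\[
\sum_tr'_t\le(1+\xi)\sum_{i\le2N}\omega_iI_i+\frac{Cn}\xi,\qquad\omega_i=\sum_{t=\max\{i,N+1\}}^{2N}\frac1t .
\]
Here $\omega_i\in[0,1]$ and $\sum_i\omega_i=N$.

Apply Lemma~\ref{lem:mart} three times: to $(a_t)$ forwards, to $(a_t)$ backwards, and to the independent variables $\omega_iI_i$. With probability at least $1-\delta/3$,
\[
\sum r_t\le(1+\xi)\sum a_t+\frac{2u}\xi,\qquad
\sum a_t\le(1+\xi)\sum r'_t+\frac u\xi,\qquad
\sum\omega_iI_i\le(1+\xi)NL+\frac u\xi .
\]
On this event, $\bar L\le(1+\xi)^4L+C(n+u)/(\xi N)$. Since $(1+\xi)^4\le1+15\xi$, our choice of $\xi$ gives
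\begin{equation}\label{eq:barL}
\sqrt{\bar L}\le\sqrt L+C\sqrt{(n+u)/N}.
\end{equation}

Now fix $S_1$. The function $\bar p$ is then fixed, and its values lie in the finite grid of multiples of $1/(N\,(2N)!)$ in $[-1,1]$. For $\tau$ uniform on $[-1,1]$, the classifier $\sign(\bar p-\tau)$ has expected error $\bar L$. So some threshold has error at most $\bar L$.

By \cite[Theorem~1]{MQZ}, every class of VC dimension $V\ge1$ has a learner with the following guarantee. If the best error in the class is $L'$, then from $N$ examples it attains error $L'+C(\sqrt{L'\beta'}+\beta')$ with probability $1-\delta'$, where $\beta'=(V+\ln(48/\delta'))/N$. Thresholds have $V=1$. Hence, with probability at least $1-\delta/3$ over $S_2$,
\[
\sqrt{\err_\D(v_{n,j})}\le\sqrt{\bar L}+C\sqrt{u/N}.
\]
Combining this with \eqref{eq:barL} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
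Write $L_i=\err_\D(v_i)$ and $\hat L_i=\err_{S_3}(v_i)$. By the Chernoff and Bernstein inequalities, except with probability $2e^{-N\beta_i}=e^{-w_i}\delta/3$,
\[
L_i-\sqrt{2L_i\beta_i}\le\hat L_i\le L_i+\sqrt{2L_i\beta_i}+\beta_i .
\]
These inequalities imply $\big|\sqrt{\hat L_i}-\sqrt{L_i}\big|\le\sqrt{2\beta_i}$. With probability at least $1-\delta/3$ this holds for all $i$. The selected index $i'$ then satisfies
\[
\sqrt{L_{i'}}\le\sqrt{\hat L_{i'}}+\sqrt{2\beta_{i'}}\le\sqrt{\hat L_i}+\sqrt{2\beta_i}\le\sqrt{L_i}+\sqrt{8\beta_i}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vote}]
We may assume $m\ge Cd/\theta^2$, since the bound is trivial otherwise. Let $\mathbf x$ be the sequence of points of $S_1$. For each labeling $b$ of $\mathbf x$, let $v_b\in\conv(\Hc)$ be the output of the modified AdaBoost of \cite[Algorithm~1]{CHPS} on $(\mathbf x,b)$, run for $\lceil32m\ln(em)\rceil$ rounds with confidence parameter $\delta/3$. If a run does not produce a convex combination, let $v_b$ be the first hypothesis returned by $\W$.

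Let $b^\star$ be the labeling given by $\fs$. By \cite[Lemma~3.1]{CHPS}, with probability $1-\delta/3$ all margins of $v_{b^\star}$ on $(\mathbf x,b^\star)$ exceed $\theta/8$. By \cite[Lemma~3.2]{CHPS}, if $c$ is small enough, then with probability $1-\delta/3$ every $v\in\conv(\Hc)$ with such margins satisfies
\[
\Pp_x[\fs(x)v(x)\le0]\le\alpha:=\frac Cm\Big(\frac d{\theta^2}\Ln^{3/2}\Big(\frac{\theta^2m}d\Big)+\ln\frac1\delta\Big).
\]
On these two events, $\err_\D(\sign v_{b^\star})\le L+\alpha$.

Apply Lemma~\ref{lem:select} to the classifiers $\sign v_b$, indexed by the triples $(n,j,b)$ with $n\in[m]$, $0\le j\le n$ and $b\in\Cc_{n,j}(\mathbf x)$. Give each triple the weight $2n+\ln|\Cc_{n,j}(\mathbf x)|$. These weights are admissible. If $(n,j)$ is good, then $b^\star\in\Cc_{n,j}(\mathbf x)$, and by Sauer's lemma its weight is at most $2n+n\ln(em/n)\le C\Gamma^+\Ln(m/\Gamma^+)$. So, with probability at least $1-\delta$, the selected $v$ satisfies
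\[
\sqrt{\err_\D(\sign v)}\le\sqrt{L+\alpha}+C\sqrt{\beta''},\qquad\beta''=\frac{\Gamma^+\Ln(m/\Gamma^+)+\ln(1/\delta)}m .
\]
The function $x\Ln(m/x)$ is nondecreasing and $\Gamma^+\le d/\theta^2$, so $\beta''\le\alpha$. Squaring finishes the proof.
\end{proof}

\section{Lower Bound}

In this section we prove Theorem~\ref{thm:lower}. Throughout, $C_0$ is sufficiently large in terms of $\delta_0$. Set
\[
\rho=\eps_0/\gamma,\qquad\zeta=\delta_0/8,\qquad c_1=10^{-10},\qquad n=\lfloor c_1\Gamma\rfloor,\qquad\X=[n],\qquad\F=\{\pm1\}^n .
\]
We have $\theta\rho=\theta\eps_0/(\theta+\eps_0)\ge\min\{\theta,\eps_0\}/2$. The hypotheses of the theorem therefore give
\begin{equation}\label{eq:range}
m_0\theta^2\rho^2\ge C_0/4,\qquad k=\rho^2m_0,\qquad\Gamma\ge C_0/(4\theta^2).
\end{equation}
In particular, $n\ge\max\{2,c_1\Gamma/2\}$. By the definition of $\Gamma$,
\begin{equation}\label{eq:n}
n\le c_1\min\Big\{\frac d{\theta^2},\ \frac{\rho^2m_0}{\theta^2},\ \frac{\rho m_0}\theta,\ \frac{\rho\sqrt{dm_0}}\theta\Big\}.
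\end{equation}

For a distribution $\Q$ on $[n]\times\{\pm1\}$, write
\[
q_x=\Q(x,1)+\Q(x,-1),\qquad u_x=\Q(x,1)-\Q(x,-1),\qquad r=\|u\|_1 .
\]
Then $\corr_\Q(h)=\langle h,u\rangle$, and the best correlation in $\F$ is $r\le1$. We must achieve $\langle h,u\rangle\ge\gamma r-\eps_0$. The empirical version $\hat u$ of $u$, computed from $M$ examples, satisfies $\E\|\hat u-u\|_2^2\le1/M$.

We first build a randomized learner that may output any sign vector. We then confine its outputs to a small class, and finally remove its randomness.

\subsection{A randomized learner}

Assume $\theta\le1/80$, and put
\[
M=\lfloor m_0/7\rfloor\ge m_0/8,\qquad a=d/8,\qquad\lambda=\min\Big\{1,\sqrt{a/\min\{n,2M\}}\Big\}.
\]
For $g\in[-1,1]^n$, let $P_g$ be the product distribution on $\{\pm1\}^n$ with mean $g$. The learner proceeds as follows.
\begin{enumerate}
\item Compute $\hat u$ from $M$ examples. If $\hat u$ has at most $a$ nonzero entries, let $\alpha$ be the indicator vector of its support. Otherwise let $\alpha_x=\min\{1,|\hat u_x|/\tau\}$, where $\tau>0$ is chosen, by continuity, so that $\|\alpha\|_2^2=a$.
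\item Draw a $\mathrm{Poisson}(M)$ number of fresh examples. Let $s_x$ be the sum of the labels observed at $x$.
\item Put $\lambda_x=\max\{\lambda,\alpha_x\}$ and $g_x=\lambda_x\sgn(s_x)$, and output $h\sim P_g$.
\end{enumerate}
If Step~2 uses at most $2M$ examples, then
\begin{equation}\label{eq:norm}
\|g\|_2^2\le\lambda^2\min\{n,2M\}+\|\alpha\|_2^2\le2a .
\end{equation}

\begin{lemma}\label{lem:ideal}
For every $\Q$, this learner satisfies $\langle h,u\rangle\ge\gamma r-\eps_0$ with probability at least $1-2\zeta$.
\end{lemma}

\begin{proof}
The $s_x$ are independent, and each is a difference of two independent Poisson variables. Let $s'_x=\sign(u_x)s_x$ and $t_x=\E\sgn(s'_x)$. The variable $s'_x$ has mean $M|u_x|$ and variance $Mq_x$. Since $1-t_x\le2\Pp[s'_x\le0]$, Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\sum_xu_x^2(1-t_x)\le2/M .
\end{equation}
For each integer $i>0$ we have $\Pp[s'_x=i]\ge\Pp[s'_x=-i]$. Consequently, for every real $\omega$,
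\[
t_x\ge\E\sin(\omega s'_x)=e^{-Mq_x(1-\cos\omega)}\sin(M|u_x|\sin\omega).
\]
Choose $\omega\in(0,\pi/2]$ with $1/\sin\omega=M|u_x|+\sqrt{1+Mq_x}$. As $1-\cos\omega\le\sin^2\omega$, the exponential factor is at least $1/e$. Using $\sin z\ge0.8z$ on $[0,1]$, we get
\begin{equation}\label{eq:t}
t_x\ge\frac14\cdot\frac{|u_x|}{|u_x|+w_x},\qquad w_x=\frac{\sqrt{1+Mq_x}}M .
\end{equation}

Condition on $\hat u$. The coordinates of $h$ are then independent, and $\langle h,u\rangle$ has mean and variance
\[
\Lambda=\sum_x|u_x|\lambda_xt_x,\qquad V=\sum_xu_x^2(1-\lambda_x^2t_x^2).
\]

\emph{The mean.} Let $w=\sum_xw_x$. By the Cauchy--Schwarz inequality and \eqref{eq:t},
\[
w\le\frac{\sqrt{n(n+M)}}M,\qquad\Lambda\ge\frac\lambda4\sum_x\frac{u_x^2}{|u_x|+w_x}\ge\frac\lambda4\cdot\frac{r^2}{r+w}.
\]
The first bound in \eqref{eq:n}, together with $\theta\le1/80$, gives $\lambda\ge80\theta$. The second and third give
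\[
w\le n/M+\sqrt{n/M}\le(8c_1+\sqrt{8c_1})\rho/\theta .
\]
The fourth, together with $(n+M)\min\{n,2M\}\le3nM$, gives
\[
w\sqrt{\min\{n,2M\}/a}\le n\sqrt{3/(aM)}\le14c_1\rho/\theta .
\]
Hence $w/\lambda\le\rho/(80\theta)$, and so $\Lambda\ge20\theta r^2/(r+\rho)$. If $r\ge\rho/4$, this is at least $4\theta r$. If $r<\rho/4$, then $4\theta r-\theta\rho<0$. In both cases,
\begin{equation}\label{eq:mean}
\Lambda\ge4\theta r-\theta\rho .
\end{equation}

\emph{The variance.} Let $K=\{x:\alpha_x<1\}$ and $\Delta=\|\hat u-u\|_2$. We claim that
\[
\|\hat u_K\|_2\le a^{-1/2}\sum_x\alpha_x|\hat u_x| ,
\]
where the subscript denotes restriction to $K$. In the first case of Step~1, the left side is zero. In the second case, it equals $\tau\|\alpha_K\|_2\le\tau\sqrt a$, while $\sum_x\alpha_x|\hat u_x|\ge\tau\|\alpha\|_2^2=\tau a$. This proves the claim.

By the Cauchy--Schwarz inequality, \eqref{eq:cheb} and $t_x\in[0,1]$,
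\[
\sum_x\alpha_x|\hat u_x|\le\sqrt a\,\Delta+\sum_x\alpha_x|u_x|t_x+\sum_x\alpha_x|u_x|(1-t_x)\le\sqrt a\,\Delta+\Lambda+\sqrt{2a/M}.
\]
Therefore $\|u_K\|_2\le\Lambda/\sqrt a+2\Delta+\sqrt{2/M}$. Outside $K$ we have $\lambda_x=1$, so \eqref{eq:cheb} gives $V\le\|u_K\|_2^2+4/M$. Altogether,
\[
\sqrt V\le\Lambda/\sqrt a+2\Delta+4/\sqrt M .
\]

\emph{Conclusion.} By the Markov and Chebyshev inequalities, with probability at least $1-2\zeta$ we have both $\Delta\le1/\sqrt{\zeta M}$ and $\langle h,u\rangle\ge\Lambda-\sqrt{V/\zeta}$. For large $C_0$ we have $a\zeta\ge4$. Then \eqref{eq:range} and \eqref{eq:mean} give
\[
\langle h,u\rangle\ge\frac\Lambda2-\frac6{\zeta\sqrt M}\ge\frac\Lambda2-\frac{\theta\rho}2\ge2\theta r-\theta\rho .
\]
Finally, $2\theta r-\theta\rho\ge\gamma r-\eps_0$ for all $r\in[0,1]$. Indeed, both sides are affine in $r$, and the inequality holds at $r=0$ because $\theta\le\gamma$, and at $r=1$ because $\rho\le1$.
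\end{proof}

\subsection{A small base class}

\begin{lemma}\label{lem:code}
Let $G=\{g\in[-1,1]^n:\|g\|_2^2\le2a\}$. There are a power of two $T\le8n^2/\zeta^3$, a set $\Hc_0\subseteq\{\pm1\}^n$ of size at most $24n^2e^{2a}/\zeta^5$, and maps $\psi_1,\dots,\psi_T\colon G\to\Hc_0$ such that, for every $g\in G$ and every set $E$ of the form $\{h:\langle h,u\rangle<t\}$,
\[
\frac1T\,\big|\{i:\psi_i(g)\in E\}\big|\le P_g(E)+4\zeta .
\]
\end{lemma}

\begin{proof}
Rounding each coordinate of $g$ towards zero to a multiple of $\zeta/n$ keeps $g$ in $G$. It changes $P_g$ by at most $\zeta$ in total variation. So it suffices to obtain error $3\zeta$ for the rounded vectors, of which there are at most $(3n/\zeta)^n\le e^{3n^2/\zeta}$.

The density of $P_g$ with respect to the uniform distribution is $\pi_g(h)=\prod_x(1+g_xh_x)$. Its mean under $P_g$ is $\prod_x(1+g_x^2)\le e^{2a}$. Hence $P_g(\pi_g>B)\le\zeta$ for $B=e^{2a}/\zeta$.

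Draw a list of $J=\lceil2B\ln(1/\zeta)\rceil\le3B/\zeta$ independent pairs $(h,z)$, each uniform on $\{\pm1\}^n\times[0,B]$. Let $\psi(g)$ be the first $h$ in the list with $z\le\pi_g(h)\le B$, or the first $h$ in the list if no pair qualifies. Each pair qualifies with probability at least $1/(2B)$. A qualifying $h$ has law $P_g$ conditioned on $\pi_g\le B$. Thus the law of $\psi(g)$ is within $2\zeta$ of $P_g$ in total variation.

Let $T$ be the least power of two that is at least $4n^2/\zeta^3$. Define $\psi_1,\dots,\psi_T$ from $T$ independent lists. For fixed $g$ and $E$, Hoeffding's inequality bounds the probability of an error above $3\zeta$ by $e^{-2T\zeta^2}\le e^{-8n^2/\zeta}$. By Sauer's lemma, halfspaces cut out at most $(2^n+1)^{n+1}\le e^{3n^2}$ subsets of the cube. A union bound shows that some choice of lists works for all $g$ and $E$. Let $\Hc_0$ consist of the at most $TJ$ sign vectors in these lists.
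\end{proof}

\subsection{The deterministic weak learner}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We define $\W$ on sequences of length $m_0$. On all other sequences it returns a fixed member of $\Hc$.

\emph{The case $\theta\le1/80$.} Let $\Hc$ consist of $\Hc_0$ and the two constant classifiers. Since $n\le d/\theta^2$ and $d\ge C_0\ln(e/\theta)$,
\[
\VC(\Hc)\le\log_2|\Hc|\le\frac d{4\ln2}+2\log_2\frac d{\theta^2}+\log_2\frac{26}{\zeta^5}\le d .
\]
We modify the randomized learner in two ways. First, replace the Poisson count by a variable supported on $\{0,\dots,2M\}$ that is within $\zeta$ of it in total variation and is generated from $O(\log(M/\zeta))$ fair bits. This is possible by truncating and rounding the probabilities, because $M$ is large. Now $g\in G$ always, by \eqref{eq:norm}. Second, output $\psi_i(g)$ for a uniform $i\in[T]$, in place of a draw from $P_g$.

By Lemmas~\ref{lem:ideal} and~\ref{lem:code}, the modified learner fails with probability at most $7\zeta$. It uses at most $3M$ examples. Since $n\le m_0/\theta\le m_0^2$, it uses $O(\log(m_0/\zeta))\le M/5$ fair bits.

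The map $\W$ obtains these bits from its first $4M$ examples, which it groups into $2M$ pairs. Each pair of unequal examples yields one bit, recording which of the two comes first in a fixed order on $[n]\times\{\pm1\}$. Given which pairs are unequal, these bits are independent and uniform. They are also independent of the remaining examples. If there are at least $M/5$ bits, then $\W$ runs the modified learner on the next $3M$ examples. Otherwise it falls back on the constant classifier given by the majority label of the first $4M$ examples.

It remains to bound the probability that the fallback is used and fails. If every atom of $\Q$ has mass at most $0.8$, each pair is unequal with probability at least $0.2$. The fallback is then used with probability $e^{-\Omega(M)}\le\zeta$. If some atom has mass above $0.8$, its label is the majority label except with probability $e^{-\Omega(M)}\le\zeta$. That constant classifier has correlation above $0.6\ge\theta\ge\gamma r-\eps_0$. In total, $\W$ fails with probability at most $8\zeta=\delta_0$.

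\emph{The case $\theta>1/80$.} Here \eqref{eq:n} gives $n\le d$ and $\sqrt{n/m_0}\le6400\sqrt{c_1}\,\eps_0\le\eps_0/4$. Take $\Hc=\F$ and $\W(S)=\sign(\hat u)$, with $\hat u$ computed from all $m_0$ examples. Then $\langle\W(S),u\rangle\ge r-2\|\hat u-u\|_1$. The norm $\|\hat u-u\|_1$ has mean at most $\sqrt{n/m_0}$, and changing one example changes it by at most $2/m_0$. By McDiarmid's inequality, it exceeds $\eps_0/2$ with probability at most $e^{-m_0\eps_0^2/32}\le\delta_0$.

\emph{The excess error.} In both cases $\VC(\F)=n$, with $\max\{2,c_1\Gamma/2\}\le n\le\Gamma$. We apply \cite[Theorem~14.5]{DGL}. It states that, for a class of VC dimension $n\ge2$, for $L\in(0,1/2)$ and for $m\ge\frac{n-1}{2L}\max\{9,(1-2L)^{-2}\}$, every algorithm has worst-case expected excess error at least $e^{-8}\sqrt{L(n-1)/(24m)}$ over the distributions whose best error in the class is $L$. Our assumption on $m$ implies this condition, and the theorem follows for a small enough universal $c_0$.
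\end{proof}

\end{document}
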